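\documentclass[prx,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\bra}[1]{\langle{#1}|}
\newcommand{\ket}[1]{|{#1}\rangle}
\newcommand{\braket}[2]{\langle{#1}|{#2}\rangle}
\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}

\title{A short proof that the quantum memory advantage for renewal processes can be unbounded}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Elliott and Gu constructed quantum simulators of continuous-time renewal processes. They showed that for the uniform and delayed Poisson processes the quantum memory has finite entropy, while that of the optimal classical predictive model is infinite. Their proof analyses a separate eigenvalue problem for each process. We obtain both finiteness results from one elementary estimate: $n$ equally spaced memory states span a subspace holding all but $O(1/n)$ of the steady state. The same estimate gives finite quantum entropy for every waiting-time density with bounded variation and a finite $t\log t$ moment. We also recover the exact spectrum of the uniform example from a single integral.
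\end{abstract}
\maketitle

To predict when something will next happen, it usually helps to know when it last happened. That time is a real number, and recording it exactly takes infinitely many bits. Computational mechanics \cite{CY,SC} makes this cost precise by asking how much information about the past a predictive model has to keep. For renewal processes in continuous time, the optimal classical model generally runs through a continuum of states \cite{MC}.

A quantum model can keep less, since it may assign non-orthogonal states to pasts with similar futures \cite{GWRV}. Garner \emph{et al.}~\cite{Garner} showed that the saving can be unbounded for random walks on a circle, where symmetry diagonalises the memory. Elliott and Gu \cite{EG} then built quantum models of renewal processes and proved an unbounded saving in two cases, the uniform and delayed Poisson processes. For each they turn an integral equation into a differential equation, determine the admissible solutions, and test the resulting entropy series for convergence. The second case also needs an auxiliary encoding and estimates for the roots of a transcendental equation. They conjectured that finite quantum memory is typical.

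Later work offers two other routes. Some renewal processes have quantum models of finite dimension, even a single qubit \cite{Extreme,Coarse}. Finite entropy is then immediate, but the memory states of the two examples above span infinite-dimensional spaces. Closest to our argument in scope is Theorem 4 of Ref.~\cite{Agents}. It bounds the memory of a sequence of coarse-grained models whose probabilities and overlaps both converge exponentially, and these conditions are checked there for stochastic clocks under smoothness assumptions.

Here, we reprove the theorem of Elliott and Gu by projecting the memory onto the span of finitely many of its own states. The finiteness proof consists of three short inequalities. It solves no eigenvalue problem and needs no sequence of approximate models. Each example enters only through its mean, its total variation and a cutoff time. The proof also gives a precise form of the conjecture, for densities with bounded variation and a finite $t\log t$ moment. We first recall the models and state the results, then prove the estimate and apply it to the examples. The remaining statements are proved in a technical appendix.

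{\bf Framework.} In a renewal process, events are separated by independent waiting times with a common density $\phi$ on $[0,\infty)$. We assume throughout that their mean $1/\mu$ is finite, and write $\Phi(t)=\int_t^\infty\phi(s)ds$, so that $\mu\int_0^\infty\Phi(t)dt=1$. The process is Poisson when $\phi$ is exponential.

The time since the last event is called the age. In the stationary process it has density $\mu\Phi(t)$ \cite{Feller}. Given a past with age $t$, the time $s$ until the next event has density
\begin{equation}
\label{eqcond}
\phi(t+s)/\Phi(t),
\end{equation}
and all later waiting times are independent of the past. Two ages therefore predict the same future exactly when they give the same distribution in Eq.~\eqref{eqcond}. The resulting classes of ages are the \emph{causal states}.

A model is predictive if it reproduces the future statistics using a memory that contains no information about the future beyond that in the past. The optimal classical predictive model stores the causal state \cite{SC,MC}. Its cost $C_\mu$ is the Shannon entropy of that state. As in Ref.~\cite{EG}, we mean the entropy at unlimited resolution, which is the supremum over finite coarse-grainings. In particular, $C_\mu$ can be finite only if countably many causal states carry all the probability.

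{\bf Quantum causal states.} The \emph{q-machine} of Ref.~\cite{EG} is built from the vectors $\ket{\psi_t}\in L^2[0,\infty)$ with wavefunctions
\begin{equation}
\psi_t(s)=\sqrt{\phi(t+s)},\qquad \|\psi_t\|^2=\Phi(t).
\end{equation}
At age $t$ it stores $\ket{S_t}=\ket{\psi_t}/\sqrt{\Phi(t)}$, which depends only on the causal state.

To simulate a duration $h$, the machine tests whether the position $s$ lies in $[0,h)$. A negative answer has probability $\Phi(t+h)/\Phi(t)$, and translating the remaining wavefunction back by $h$ gives $\ket{S_{t+h}}$. After a positive answer the machine measures $s$, reports an event at that time, resets to $\ket{S_0}$, and simulates the remaining duration $h-s$. These outcomes follow Eq.~\eqref{eqcond}, and the memory always ends in the state belonging to the new age. The q-machine is thus an exact predictive model.

Averaging over the age cancels the normalisation of $\ket{S_t}$, and leaves the steady state
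\begin{equation}
\label{eqrho}
\rho=\mu\int_0^\infty dt\,\ket{\psi_t}\bra{\psi_t}.
\end{equation}
Let $\lambda_1\geq\lambda_2\geq\dots$ be its eigenvalues, which sum to one. The quantum memory cost is $C_q=-\sum_k\lambda_k\log_2\lambda_k$.

{\bf Memory of q-machines.} We shall prove the following. Parts (i)--(iii) are the results of Elliott and Gu, and part (iv) is the extension.

\emph{Theorem.} Consider a renewal process with density $\phi$ and finite mean.
\begin{enumerate}
\item[(i)] If the process is Poisson then $C_q=C_\mu=0$, and otherwise $C_\mu=\infty$. In particular $C_q\leq C_\mu$. Rescaling time does not change $C_q$.
\item[(ii)] For the uniform density on $[0,\tau)$, $C_q$ is finite. More precisely, $\lambda_k=8/[\pi(2k-1)]^2$ and $C_q\approx1.2809$.
\item[(iii)] For the delayed Poisson process with rest period $\tau_R>0$ and lifetime $\tau_L>0$, $C_q$ is finite, depends only on $r=\tau_R/\tau_L$, and tends to zero as $r\to0$.
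\item[(iv)] If $\phi$ has bounded variation and $\int_1^\infty\phi(t)\,t\ln t\,dt$ is finite, then $C_q$ is finite.
\end{enumerate}

Suppose that $\phi$ has finite total variation $V$, the supremum of $\sum_i|\phi(t_{i+1})-\phi(t_i)|$ over increasing sequences in $[0,\infty)$. We bound $C_q$ in three steps.

\emph{Nearby ages have nearby vectors.} Since $(\sqrt a-\sqrt b)^2\leq|a-b|$ for $a,b\geq0$, every $h>0$ gives
\begin{align}
\label{eqclose}
&\|\psi_{t+h}-\psi_t\|^2\leq\int_0^\infty ds\,|\phi(s+h)-\phi(s)|\nonumber\\
&\;=\int_0^h ds\sum_{m\geq0}|\phi(s+mh+h)-\phi(s+mh)|\leq Vh.
\end{align}

\emph{A few vectors span most of the steady state.} Write $R_n=\sum_{k>n}\lambda_k$ for $n\geq1$. In an eigenbasis of $\rho$, a projector $P$ of rank at most $n$ has diagonal entries in $[0,1]$ with sum at most $n$. Hence $\Tr(P\rho)\leq\lambda_1+\dots+\lambda_n$, that is,
\[
R_n\leq\Tr[(1-P)\rho]=\mu\int_0^\infty dt\,\|(1-P)\psi_t\|^2.
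\]
Fix $T>0$, and let $P$ project onto the span of $\psi_{T/n},\psi_{2T/n},\dots,\psi_T$. The integrand is the squared distance from $\psi_t$ to this span. By Eq.~\eqref{eqclose} it is at most $V(jT/n-t)$ on the $j$th of the $n$ equal subintervals of $[0,T]$. Each subinterval therefore contributes at most $V(T/n)^2/2$ to the integral. For $t>T$ the integrand is at most $\Phi(t)$. Thus
\begin{equation}
\label{eqtail}
R_n\leq\frac{\mu VT^2}{2n}+\mu\int_T^\infty\Phi(t)dt.
\end{equation}
If $\phi$ is zero or exponential beyond $T$, the last term can be dropped, because every $\psi_t$ with $t>T$ is then a multiple of $\psi_T$ and lies in the span.

\emph{Small tails give small entropy.} Gibbs' inequality states that $-\sum_k\lambda_k\ln\lambda_k\leq-\sum_k\lambda_k\ln q_k$ for any probability distribution $q$. Take $q_k=k^{-\beta}/\zeta(\beta)$, where $\beta>1$ and $\zeta(\beta)=\sum_{k\geq1}k^{-\beta}$. Using $\ln k\leq\sum_{n=1}^{k-1}1/n$ and exchanging the order of summation, we obtain
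\begin{equation}
\label{eqgibbs}
C_q\ln2\leq\ln\zeta(\beta)+\beta\sum_{n\geq1}\frac{R_n}{n}.
\end{equation}

For a density that is zero or exponential beyond $T$, Eqs.~\eqref{eqtail} and \eqref{eqgibbs} now give, for every $\beta>1$,
\begin{equation}
\label{eqmain}
C_q\ln2\leq\ln\zeta(\beta)+\frac{\pi^2}{6}\beta K,\qquad K=\frac{\mu VT^2}{2}.
\end{equation}

{\bf Examples.} The uniform density equals $1/\tau$ on $[0,\tau)$ and vanishes afterwards. It has
\[
T=\tau,\quad \mu=\frac2\tau,\quad V=\frac1\tau,\quad K=1.
\]
The delayed Poisson density vanishes before $\tau_R$ and equals $e^{-(t-\tau_R)/\tau_L}/\tau_L$ afterwards. It has
\[
T=\tau_R,\quad \mu=\frac1{\tau_R+\tau_L},\quad V=\frac2{\tau_L},\quad K=\frac{r^2}{1+r}.
\]
By Eq.~\eqref{eqmain}, $C_q$ is finite in both cases. In the second case we also have $\limsup_{r\to0}C_q\leq\log_2\zeta(\beta)$ for every $\beta>1$. Letting $\beta\to\infty$ shows that $C_q\to0$.

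Now consider the classical cost. At age $t<T$, the mean time to the next event is $(\tau-t)/2$ in the first example and $\tau_R+\tau_L-t$ in the second. In the second it equals $\tau_L$ at all later ages, and in the first later ages do not occur. Each age in $[0,T)$ is therefore a causal state by itself. Divide $[0,T)$ into equal bins of width $\delta t$. Each has probability at most $\mu\,\delta t$, and together they have probability $p=\mu\int_0^T\Phi(t)dt>0$. The entropy at this resolution is at least $p\log_2[1/(\mu\,\delta t)]$, which diverges as $\delta t\to0$.

This proves the unbounded advantage, $C_q<\infty=C_\mu$, for both examples. Appendices A and B prove (i) and the dependence on $r$ alone in (iii). Appendix C gives the exact values in (ii), and Appendix D deduces (iv) from Eqs.~\eqref{eqtail} and \eqref{eqgibbs}.

{\bf Discussion.} The intuition behind this proof is due to Garner \emph{et al.}~\cite{Garner} and to Elliott and Gu \cite{EG}: refining the resolution adds memory states that are nearly parallel to those already present. Equation~\eqref{eqtail} makes it quantitative. The tools are all standard. The first step compares the Hellinger and total variation distances, the projector inequality is Ky Fan's principle \cite{Fan}, and bounding entropy by a logarithmic moment goes back at least to Wyner \cite{Wyner}. Finite-rank approximation is also a classical way to estimate the eigenvalues of integral operators; see Reade \cite{Reade} for positive kernels. Our contribution is to combine these tools, using the unnormalised memory states themselves for the approximation. In this form, jumps and exponential tails in the density need no separate analysis.

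If one asks only for some process with an unbounded advantage, the finite-rank mechanism of Refs.~\cite{Extreme,Coarse} is enough. For $\phi(t)=t^2e^{-t}/2$, every $\psi_t(s)$ is a combination of $e^{-s/2}$ and $se^{-s/2}$, so $C_q\leq1$, while $C_\mu=\infty$ by (i). Our argument is an approximate version of this observation that needs no algebraic structure. For instance, (i) and (iv) give an unbounded advantage for every bounded unimodal density of finite variance, other than the exponential ones.

The conditions in (iv) are sufficient, and we make no claim that they are necessary. It would be interesting to determine exactly which densities have finite $C_q$, and to apply the projection argument to the quantum models of semi-Markov processes in Ref.~\cite{Semi}.

\section*{Technical Appendix}

{\bf A: Classical memory of general renewal processes.} A Poisson process has a single causal state. Its steady state $\rho$ is then pure, and $C_q=C_\mu=0$.

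Conversely, suppose that $C_\mu$ is finite. Then countably many causal states contain Lebesgue-almost every age in the interval $J=\{t\geq0:\Phi(t)>0\}$. Fix $s\geq0$. The function $g(t)=\Phi(t+s)/\Phi(t)$ depends only on the causal state of $t$, so it takes countably many values outside a null set. It is absolutely continuous on compact subintervals of $J$, and such functions map null sets to null sets. Thus $g(J)$ is an interval of measure zero, and $g(t)=g(0)=\Phi(s)$ throughout $J$. It follows that $\Phi(t+s)=\Phi(t)\Phi(s)$ for all $s,t\geq0$, both sides being zero when $t\notin J$. Since $\Phi$ is continuous with $\Phi(0)=1$, it is exponential, and the process is Poisson.

{\bf B: Rescaling time.} Replace $\phi(t)$ by $\alpha\phi(\alpha t)$ with $\alpha>0$. Then $\mu$ becomes $\alpha\mu$ and $\psi_t$ becomes $U\psi_{\alpha t}$, where $(Uf)(s)=\sqrt\alpha f(\alpha s)$ is unitary. Changing variables in Eq.~\eqref{eqrho} shows that $\rho$ becomes $U\rho U^\dagger$, so $C_q$ is unchanged. Delayed Poisson processes with the same $r$ differ by such a rescaling, and so have the same $C_q$.

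{\bf C: Exact memory for the uniform example.} By Appendix B we may take $\tau=1$. Then $\mu=2$, and $\psi_t$ is the indicator function of $[0,1-t)$ for $t<1$ and zero otherwise. The functions $e_k(s)=\sqrt2\cos(\omega_ks)$, with $\omega_k=(k-\frac12)\pi$ and $k\geq1$, form a standard orthonormal basis of $L^2[0,1]$. They are the eigenfunctions found in Ref.~\cite{EG}, as one integral confirms. For $0\leq t\leq1$,
\[
\braket{e_k}{\psi_t}=\frac{\sqrt2\sin(\omega_k(1-t))}{\omega_k}=\frac{(-1)^{k-1}}{\omega_k}e_k(t).
\]
Inserting this in Eq.~\eqref{eqrho} and using orthonormality in $t$ gives $\bra{e_j}\rho\ket{e_k}=2\delta_{jk}/\omega_k^2$. Hence $\lambda_k=8/[\pi(2k-1)]^2$.

To sum the entropy, put $D(\beta)=\sum_{k\geq1}(2k-1)^{-\beta}=(1-2^{-\beta})\zeta(\beta)$. Then $\lambda_k=(2k-1)^{-2}/D(2)$, so $C_q\ln2=\ln D(2)-2D'(2)/D(2)$. With $\zeta'(2)/\zeta(2)\approx-0.569961$, this is
\[
C_q=\log_2\frac{\pi^2}{8}-\frac23-\frac{2\zeta'(2)}{\zeta(2)\ln2}\approx1.2809.
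\]

{\bf D: Densities with general tails.} Assume the hypotheses of (iv). Let $A$ be the stationary age, so that the last term of Eq.~\eqref{eqtail} is $\Pr(A>T)$, and write $\ln^+t=\max(0,\ln t)$. Choosing $T=n^{1/4}$ for each $n$ gives
\begin{align*}
\sum_{n\geq1}\frac{R_n}{n}&\leq\frac{\mu V}{2}\sum_{n\geq1}n^{-3/2}+\mathbb{E}\sum_{1\leq n<A^4}\frac1n\\
&\leq\frac{\mu V}{2}\zeta(3/2)+1+4\,\mathbb{E}\ln^+A.
\end{align*}
The last expectation is finite, because
\begin{align*}
\mathbb{E}\ln^+A&=\mu\int_0^\infty du\,\phi(u)\int_0^u dt\,\ln^+t\\
&\leq\mu\int_1^\infty du\,\phi(u)\,u\ln u.
\end{align*}
Equation~\eqref{eqgibbs} now shows that $C_q$ is finite, which completes the proof of the theorem.

\end{document}
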